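# On the Message Cost of Time-Invariant Monotone Observers in Resilient Distributed State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed estimation of a scalar mode with eigenvalue $\lambda>1$ in a network whose nodes have $q\ge3$ colors. A Byzantine adversary may control any set of untrusted nodes of one color. Mitra, Ghawash, Sundaram and Abbas solve this problem on strongly robust networks by passing one number per link along an acyclic subgraph. We ask how many numbers per link are needed to cover every network on which the problem is solvable. We consider time-invariant monotone observers, a class that contains all fixed combinations of minima, maxima, medians and averages. The observers may be tailored to the network and may use any finite amount of local memory. If information must flow acyclically, the worst-case answer is exactly $\binom q2$. If loops are allowed, it is $q^{1+o(1)}$: we construct an observer that sends $q\,2^{O(\sqrt{\log q})}$ numbers, and we prove that $q(\ln q-1)$ are necessary. Finally, against a 1-local adversary, the same class can need $2^{\Omega(N)}$ numbers per link on solvable networks with $N$ nodes, some of them trusted.

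## I. Introduction

In resilient distributed state estimation, a few nodes can measure an unstable process, and the others must track it from reports that may be false. A standard defense is for each node to sort the values it receives and discard the extreme ones [2], [3]. Mitra, Ghawash, Sundaram and Abbas [1] extended this defense to networks that contain *trusted* nodes, and whose nodes have different vulnerabilities, modeled by *colors*. Their Local-Filtering based Resilient Estimation (LFRE) algorithm tolerates any number of compromised nodes of one color. It sends one number per link for each mode. It copes with instability by confining information to a Mode Estimation Directed Acyclic Graph (MEDAG), which exists precisely when the network is *strongly robust*.

Strong robustness is more than the problem requires. Work on reliable communication [4]–[6] identifies the true obstruction as a cut formed by two possible adversarial sets, and [2] proves the corresponding necessary condition for estimation. Without such a cut, it is enough to relay one copy of the state for each pair of colors. Relaying also weakens the graph conditions for resilient consensus [7]. However, it gives up the short messages that make LFRE attractive. This leads to two questions.

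- How long must messages be if an observer in the style of LFRE is to work on every solvable network?
- Does the acyclic structure of a MEDAG cost anything?

We study these questions for observers whose update maps are time-invariant, order-preserving, and commute with a common shift of their inputs. We call them *monotone observers*. Their *width* is the largest number of values sent on one link in one step.

**Contributions:** In Section III, we construct a monotone observer of width $q\,2^{O(\sqrt{\log q})}$ for every solvable network with $q$ colors. The bound does not depend on the size of the network or on the eigenvalue. The observer places the colors at lattice points and keeps one variable for each sphere that has two colors as a diameter. Its information flow may contain loops, yet it converges however unstable the plant is.

In Section IV, we fix $\lambda>1$ and $q\ge3$ and build a solvable network of size polynomial in $q$. On it, every resilient acyclic monotone observer has width at least $\binom q2$, so the folklore scheme of one copy per pair is exactly optimal among them. On the same network, every resilient monotone observer has width at least $q(\ln q-1)$. Loops therefore save a factor $q^{1-o(1)}$, and they cannot save more than a factor of order $q/\ln q$. With four colors, the optimal width is six without loops and five with them.

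We then turn to the $f$-local model of [1]. Already for $f=1$ and one color, monotone observers can need width exponential in the number of nodes. We know of no earlier subquadratic construction in this class, and of no earlier lower bound that grows with $q$.

Several ideas are borrowed. The use of spheres goes back to Behrend [8], and its use for induced matchings to [9], [10]. The ordering condition we need is that of ordered Ruzsa–Szemerédi graphs [11], [12]. Rivest [13] showed that feedback can shrink monotone circuits by a constant factor. Tracing two executions backwards through monotone maps follows Karchmer and Wigderson [14]. The last step of Theorem 4 is the standard argument against lists of rectangles, as in [15].

## II. Notation, Terminology, and Problem Setup

**Notation:** The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes, in which a link $(j,i)$ lets $j$ transmit to $i$. We write $[q]=\{1,\dots,q\}$ and $H_q=\sum_{j=1}^q 1/j$. A *pair* is a two-element set. The symbol $\log$ denotes the base-two logarithm.

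**Plant and Observation Model:** For a plant with real, distinct eigenvalues, [1] treats the modes separately. We therefore consider one mode,
$$x[k+1]=\lambda x[k],\qquad |\lambda|\ge1 .$$
The *source nodes* $\mathcal S\subseteq\mathcal V$ read $x[k]$. The other nodes have no measurement of it. Our constructions also allow readings whose errors tend to zero, such as those of a local Luenberger observer. They can thus be run on each mode of such a plant.

**Diversity and Trust Model:** Each node has a color in $[q]$. A set $\mathcal T$ of trusted nodes cannot be compromised. Let $\mathcal F_a$ be the set of untrusted nodes of color $a$.

**Adversary Model:** The nodes of an unknown set $\mathcal A$ may send arbitrary values, and may send different values on different links. The other nodes are *regular*. In the *mono-chromatic model*, $\mathcal A$ is any subset of some $\mathcal F_a$. In the *$f$-local mono-chromatic model*, each regular node must in addition have at most $f$ in-neighbors in $\mathcal A$. We use the first model unless we say otherwise.

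**Observer Model:** We consider the following class.

**Definition 1 (Monotone observer).** Each node holds finitely many real *registers*, one of which is its estimate $\hat x_i$. Each link carries, at every step, the values of a fixed set of registers of its tail. Each register $z$ of a regular node is updated by
$$z[k+1]=\lambda\, g_z(\mathbf u[k]).$$
Here $\mathbf u$ is a fixed list of *arguments*, drawn from the node's registers, the registers it receives and, at a source, its reading. The map $g_z$ is nondecreasing in each argument and satisfies
$$g_z(\mathbf 0)=0,\qquad g_z(\mathbf u+c\mathbf 1)=g_z(\mathbf u)+c\quad\text{for all }c\in\mathbb R .$$
The observer is *resilient* if $\hat x_i[k]-x[k]\to0$ at every regular node, for all initial values of the plant and the registers, and under every permitted attack.

The maps may depend on the whole network and on $\lambda$. Minima, maxima, medians, trimmed means, fixed convex combinations and their compositions all qualify.

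**Definition 2 (Width and acyclicity).** The *width* of an observer is the largest number of registers carried by a link. Its *dependency graph* has an arc $y\to z$ whenever register $y$ is an argument of $g_z$. The observer is *acyclic* if no arc between registers of different nodes lies on a directed cycle.

On a strongly robust network, let each non-source node keep a minimal set of MEDAG neighbors: one that is trusted, or three with distinct colors. The LFRE update then copies a value or takes a median. So [1] gives an acyclic monotone observer of width one on these networks.

Call a network *solvable* if some causal deterministic algorithm, of any form, makes the estimation error of every regular node tend to zero under every permitted attack.

**Problem 1 (Worst-case width).** Given $q\ge3$ and $\lambda>1$, find the least $W(q)$ such that every solvable network with colors in $[q]$ has a resilient monotone observer of width at most $W(q)$. Find the corresponding number $W_{\rm ac}(q)$ for acyclic observers.

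All our bounds on these numbers hold for every $\lambda>1$.

**Remark 1 (Scope).** Width is meaningful only if the observers are restricted. A node with a clock can send its registers in turns, and a node free to use arbitrary maps can pack several reals into one. Our lower bounds make no claim about such algorithms.

## III. Resilient Estimation beyond Strong Robustness

### A. The Graph-theoretic Condition

We state the condition for an arbitrary list of sets, so that it applies to both adversary models.

**Definition 3 (Pair-connected network).** Let $\mathcal F_1,\dots,\mathcal F_m\subseteq\mathcal V$, with $m\ge2$. The network is *pair-connected* with respect to these sets if the following holds. For every pair $\{a,b\}\subseteq[m]$ and every $i\notin\mathcal S$, there is a path from $\mathcal S$ to $i$ whose nodes other than $i$ lie outside $\mathcal F_a\cup\mathcal F_b$.

The next lemma is the known cut argument [2], [4], adapted to colors.

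**Lemma 1.** A network that is solvable in the mono-chromatic model is pair-connected with respect to $\mathcal F_1,\dots,\mathcal F_q$.

*Proof.* Suppose the condition fails for $\{a,b\}$. Let $\mathcal C\neq\emptyset$ be the set of non-source nodes that have no such path, and let $\mathcal D$ be the set of their in-neighbors outside $\mathcal C$. Then $\mathcal D\subseteq\mathcal F_a\cup\mathcal F_b$, since otherwise a path could be extended into $\mathcal C$.

Consider two executions. In the first, $x[0]=0$ and $\mathcal A=\mathcal D\cap\mathcal F_a$. In the second, $x[0]=1$ and $\mathcal A=\mathcal D\setminus\mathcal F_a$. Each adversarial node sends what it sends in the other execution, where it is regular. This is well defined by induction on time. The nodes of $\mathcal C$ have the same view in both executions, while the two states differ by $|\lambda|^k\ge1$. So their errors cannot tend to zero in both. ∎

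Theorem 1 below gives the converse.

### B. Algorithm and Analysis

Suppose the network is pair-connected. For a pair $e\subseteq[m]$ and a node $i\notin\mathcal S$, choose a shortest path as in Definition 3. Call its length the *$e$-depth* of $i$, and call its next-to-last node the *$e$-parent* $p_e(i)$. Sources have depth zero. If $e=\{a,b\}$, then $p_e(i)$ lies outside $\mathcal F_a\cup\mathcal F_b$ and has smaller $e$-depth than $i$.

Relaying along each of these forests separately takes $\binom m2$ registers. The following structure lets many forests share one register.

**Definition 4 (Layered partition).** A *layered partition* $\mathcal M$ divides the pairs of $[m]$ into matchings and gives each matching a real *height*, subject to one rule. If $M\in\mathcal M$ covers two distinct elements $a,b$ and $\{a,b\}\notin M$, then the matching that contains $\{a,b\}$ has smaller height than $M$.

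Write $V(M)$ for the set covered by $M$. For $a\in V(M)$, let $e(M,a)$ be the pair of $M$ that contains $a$. Each node $i$ keeps, and transmits, one register $z_{M,i}$ for each $M\in\mathcal M$. A source sets its registers and its estimate to $\lambda$ times its reading. Every other node performs the following steps.

1. For each $M\in\mathcal M$ and $a\in V(M)$, it forms the list $\mathcal L_{M,a}$. The list consists of the register $z_{M,j}$ received from $j=p_{e(M,a)}(i)$, together with all its own registers $z_{M',i}$ such that $a\in V(M')$ and $M'$ has smaller height than $M$.

2. It updates
$$z_{M,i}[k+1]=\lambda\min_{a\in V(M)}\ \max_{y\in\mathcal L_{M,a}} y[k]. \tag{1}$$

3. It updates its estimate by
$$\hat x_i[k+1]=\lambda\min_{a\in[m]}\ \max_{M:\,a\in V(M)} z_{M,i}[k]. \tag{2}$$

This is a monotone observer of width at most $|\mathcal M|$.

**Theorem 1.** Let the network be pair-connected with respect to $\mathcal F_1,\dots,\mathcal F_m$, and let $\mathcal M$ be a layered partition. For every real $\lambda$, the observer (1)–(2) is resilient against every adversarial set contained in some $\mathcal F_c$. This remains true if the readings have errors that tend to zero.

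*Proof.* Fix $\mathcal A\subseteq\mathcal F_c$. Call a sequence $y[k]$ *accurate* if $y[k]-x[k]\to0$. We use the following observation about a finite family of lists. If every list has an accurate entry, and one list has only accurate entries, then the minimum of the lists' maxima is accurate. Indeed, every maximum is at least $x[k]-o(1)$, and one maximum is at most $x[k]+o(1)$. Note also that $\lambda y[k]-x[k+1]\to0$ whenever $y$ is accurate.

We claim that $z_{M,i}$ is accurate whenever $i$ is regular and $c\in V(M)$. We induct on the height of $M$ and, for fixed $M$, on the $e$-depth of $i$, where $e=e(M,c)$. The claim holds at sources. For any other regular node $i$, consider the lists in (1).

**Case 1:** $a=c$. The parent $p_e(i)$ is regular and has smaller depth, so its entry is accurate. The remaining entries belong to lower matchings that cover $c$. Hence all entries of this list are accurate.

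**Case 2:** $a$ is the partner of $c$ in $M$. The list contains the same entry from $p_e(i)$, which is accurate.

**Case 3:** $a$ is any other element of $V(M)$. The matching $M'$ that contains $\{a,c\}$ is lower than $M$. Since $M'$ covers $a$, the register $z_{M',i}$ is in the list. Since $M'$ covers $c$, this register is accurate.

The observation now proves the claim. In (2), the list for $a=c$ has only accurate entries. The list for any $a\ne c$ contains the register of the matching that contains $\{a,c\}$, which is accurate. Hence $\hat x_i$ is accurate. ∎

It remains to find small layered partitions.

**Lemma 2.** Let $m\ge2$ and $d=\lceil\sqrt{\log m}\rceil$. There is a layered partition of the pairs of $[m]$ into at most $4d\,16^d\,m$ matchings. For $m=4$, there is one with five matchings.

*Proof.* Let $C=\lceil m^{1/d}\rceil$, and choose distinct points $\phi(a)\in[C]^d$ for $a\in[m]$. Group the pairs $\{a,b\}$ by the value of
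$$\big(\phi(a)+\phi(b),\ \|\phi(a)-\phi(b)\|_2^2\big),$$
and use the second component as the height.

The pairs in one group are distinct diameters of one sphere, so they form a matching. Two points of that sphere that are not antipodal are closer than its diameter. The partition is therefore layered.

There are at most $(2C)^d\,dC^2$ groups. Since $C\le2m^{1/d}$ and $m^{1/d}\le2^d$, this is at most $4^dm\cdot4d\,4^d$. For $m=4$, use the corners of a square. The four sides form four groups, and the two diagonals form a fifth. ∎

**Corollary 1.** For $q\ge3$, we have $W_{\rm ac}(q)\le\binom q2$ and $W(q)\le q\,2^{O(\sqrt{\log q})}$. Moreover, $W(4)\le5$.

*Proof.* Apply Lemma 1 and Theorem 1 with $m=q$. For the first bound, put each pair in its own matching and give all matchings the same height. Then (1) copies the register of a parent, so the observer is acyclic. The other bounds follow from Lemma 2. ∎

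**Remark 2.** The parents are found offline, by one breadth-first search for each pair. With the partition of Lemma 2, a register may listen to several parents, and these dependencies may form loops. The proof of Theorem 1 shows that, once the adversarial color is fixed, the accuracy of the relevant registers can still be derived in a well-founded order. That order changes with the color.

## IV. On the Width Required by Monotone Observers

Throughout this section, $\lambda>1$, and $L$ is a positive integer with $\lambda^L\ge2$.

### A. Tracing Two Attacks through an Observer

Fix a monotone observer and two permitted adversarial sets $\mathcal A$ and $\mathcal B$. We compare two executions, both with $x\equiv0$.

- In the first, all registers start at $1$, and the nodes of $\mathcal A$ always send $1$. Let $U_z[k]$ be the value of register $z$.
- In the second, all registers start at $-1$, and the nodes of $\mathcal B$ always send $-1$. Let $V_z[k]$ be the negative of the value of $z$.

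We set $U_z\equiv1$ on the registers of $\mathcal A$, and $V_z\equiv1$ on those of $\mathcal B$. Readings have $U=V=0$. All these quantities are nonnegative, by monotonicity and $g_z(\mathbf 0)=0$. Define
$$\sigma_{\mathcal A}(z)=\min\{k:U_z[k]<\tfrac12\},\qquad \tau_{\mathcal B}(z)=\min\{k:V_z[k]<\tfrac12\},$$
with $\min\emptyset=\infty$. The first number does not depend on $\mathcal B$, and the second does not depend on $\mathcal A$.

Call $z$ *live* for $(\mathcal A,\mathcal B)$ if both numbers are finite. If the observer is resilient, the estimate of every node outside $\mathcal A\cup\mathcal B$ is live.

**Lemma 3.** Let $z$ be live for $(\mathcal A,\mathcal B)$. Then the dependency graph contains a walk $z_r\to\dots\to z_1\to z_0=z$ that starts at a register of a source and uses no register of $\mathcal A\cup\mathcal B$. Moreover,
$$\sigma_{\mathcal A}(z_j)<\sigma_{\mathcal A}(z)\quad\text{and}\quad\tau_{\mathcal B}(z_j)<\tau_{\mathcal B}(z)\qquad\text{whenever }L\le j\le r .$$

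*Proof.* Suppose $U_y[k]+V_y[l]<1$ for a register $y$. Then $k,l\ge1$, and $y$ is held outside $\mathcal A\cup\mathcal B$. Let $\delta$ be the minimum of $U_{y'}[k-1]+V_{y'}[l-1]$ over the arguments $y'$ of $g_y$. On these arguments, $U[k-1]\ge-V[l-1]+\delta\mathbf 1$. Definition 1 therefore gives
$$U_y[k]+V_y[l]=\lambda\Big(g_y\big(U[k-1]\big)-g_y\big(-V[l-1]\big)\Big)\ge\lambda\delta .$$

Start at $z_0=z$, with $k=\sigma_{\mathcal A}(z)$ and $l=\tau_{\mathcal B}(z)$, and repeatedly move to an argument that attains the minimum. Stop when that argument is a reading. This produces registers with
$$U_{z_j}[k-j]+V_{z_j}[l-j]<\lambda^{-j}.$$
The time indices stay positive, so the process stops, and it can stop only at a source. For $j\ge L$, both terms are below $\frac12$. Hence $\sigma_{\mathcal A}(z_j)\le k-j$ and $\tau_{\mathcal B}(z_j)\le l-j$. ∎

The nodes that hold $z_r,\dots,z_0$ form a walk in $\mathcal G$, once consecutive repetitions are merged. We call it the *trace* of $z$. Each link of the trace accounts for one arc of the dependency walk.

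### B. A Hard Network

Let $q\ge3$, and increase $L$ if necessary so that $L\ge q-2$. We build a network in which every pair of colors forces information through the same links, each pair in a very different order.

**The orders.** Choose a prime $p$ with $2q^3\le p\le4q^3$, and distinct elements $c_e\in\mathbb F_p$ for the pairs $e\subseteq[q]$. Call the elements $i=(i_1,i_2,i_3,i_4)$ of $\mathbb F_p^4$ *gates*. Set
$$\alpha_e(i)=i_1+c_ei_2,\qquad\beta_e(i)=i_3+c_ei_4,$$
and regard these as integers in $\{0,\dots,p-1\}$. The order $\pi_e$ sorts the gates by $\alpha_e$, then by $\beta_e$, and then arbitrarily. A *block* of $\pi_e$ is a level set of $\alpha_e$.

For $e\ne e'$, a *cell* is the intersection of a block of $\pi_e$ with a block of $\pi_{e'}$. The map $i\mapsto(\alpha_e,\alpha_{e'},\beta_e,\beta_{e'})$ is a bijection onto $\{0,\dots,p-1\}^4$. Hence there are $p^2$ cells, each with $p^2$ gates.

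**Lemma 4.** Let $e\ne e'$, and suppose that $\pi_e$ and $\pi_{e'}$ order a set $X$ of gates in the same way. Then $X$ meets at most $2p-1$ cells, and it has at most $2p-1$ gates in each cell.

*Proof.* A chain in the product order on $\{0,\dots,p-1\}^2$ has at most $2p-1$ points. Along $X$, the points $(\alpha_e,\alpha_{e'})$ form a chain. Within one cell, the points $(\beta_e,\beta_{e'})$ are distinct and form a chain. ∎

**The network $\mathcal G_q$.** There is a trusted node $s$, which is the only source, and a trusted *hub* $h$. For each gate $i$, there are trusted nodes $u_i,v_i$ and a link $(u_i,v_i)$. A walk *crosses* gate $i$ when it uses this link. A register carried by this link is a *wire* of gate $i$.

An *$e$-connector* is a directed path of $L+1$ new nodes. Its first $L$ nodes are untrusted and carry exactly the colors outside $e$. Its last node is trusted. For each pair $e$, we add separate $e$-connectors that lead

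- from $s$ to $u_i$, where $i$ is first in $\pi_e$;
- from $v_i$ to $u_j$, whenever $j$ immediately follows $i$ in $\pi_e$;
- from $v_i$ to $h$, where $i$ is last in $\pi_e$.

Finally, $h$ has a link to every node other than $s$ and itself. The network has $O(q^{14}L)$ nodes.

For each pair $e$, the $e$-connectors and the gates form a path from $s$ to $h$ with no untrusted node whose color is in $e$. From $h$, every non-source node is one link away. So $\mathcal G_q$ is pair-connected, and it is solvable by Theorem 1.

**Lemma 5.** Let $e=\{a,b\}$, and consider a walk from $s$ that avoids $\mathcal F_a\cup\mathcal F_b$.

(i) If the walk reaches $h$, then before first doing so it crosses all gates in the order $\pi_e$ and then traverses a connector.

(ii) Suppose the walk ends at $u_i$, where $i$ is not first in $\pi_e$. Then it crosses some gate. The final gate that it crosses is either the predecessor of $i$ or the last gate of $\pi_e$, and it traverses a connector after that crossing.

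*Proof.* If $e'\ne e$, then every $e'$-connector contains a node of $\mathcal F_a\cup\mathcal F_b$. Each connector node has a single out-link. So a walk that leaves $s$ or some $v_j$ either ends inside a connector or traverses an $e$-connector. Also, the only out-link of $u_j$ is $(u_j,v_j)$. These facts give (i).

For (ii), the walk must cross the first gate of $\pi_e$. Let $j$ be the final gate that it crosses. The walk then traverses the $e$-connector that leaves $v_j$. If $j$ is not last in $\pi_e$, the walk arrives at $u_{j'}$, where $j'$ is the successor of $j$. It cannot continue without crossing another gate, so $i=j'$. ∎

### C. On the Width of Acyclic Observers

**Theorem 2.** For $q\ge3$ and $\lambda>1$, every resilient acyclic monotone observer on $\mathcal G_q$ has width at least $\binom q2$.

*Proof.* For each pair $e=\{a,b\}$, apply Lemma 3 to the estimate of $h$, with $\mathcal A=\mathcal F_a$ and $\mathcal B=\mathcal F_b$. By Lemma 5(i), the trace begins by crossing all gates in the order $\pi_e$. Let $y_e(i)$ be the wire used at the first crossing of gate $i$. Whenever $i$ precedes $j$ in $\pi_e$, there is a dependency walk from $y_e(i)$ to $y_e(j)$.

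For $e\ne e'$, let $X=\{i:y_e(i)=y_{e'}(i)\}$. If $\pi_e$ and $\pi_{e'}$ disagreed on two gates of $X$, there would be a closed dependency walk through two different nodes. Acyclicity excludes this, so Lemma 4 gives $|X|<4p^2$.

There are fewer than $q^4/8$ choices of $\{e,e'\}$. The corresponding sets $X$ together contain fewer than $q^4p^2/2<p^4$ gates. At any remaining gate, the $\binom q2$ wires $y_e(i)$ are distinct. ∎

### D. On the Width of Observers with Loops

With loops, the wires no longer have a single order, and Theorem 1 shows that many pairs can share a wire. We replace the single order by the times $\sigma$ and $\tau$, and use them to limit how much sharing is possible.

**Theorem 3.** For $q\ge3$ and $\lambda>1$, every resilient monotone observer on $\mathcal G_q$ has width at least $q(H_q-1)$.

*Proof.* Write $\sigma_a$ for $\sigma_{\mathcal F_a}$ and $\tau_b$ for $\tau_{\mathcal F_b}$. For distinct colors $a,b$, write $\pi_{ab}$ and $\alpha_{ab}$ for $\pi_{\{a,b\}}$ and $\alpha_{\{a,b\}}$. For each gate $i$, define
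$$t_{ab}(i)=\min\{\sigma_a(z):\ z\text{ is a wire of gate }i,\ \tau_b(z)<\infty\}.$$

**Step 1: The times $t_{ab}$ increase along $\pi_{ab}$.** Fix $(a,b)$, let "live" refer to $(\mathcal F_a,\mathcal F_b)$, and let $\ell$ be the last gate of $\pi_{ab}$. Apply Lemmas 3 and 5(i) to the estimate of $h$. The trace crosses gate $\ell$ and then traverses more than $L$ links. So gate $\ell$ has a live wire, and $t_{ab}(\ell)<\infty$.

Now let $z$ be a live wire of a gate $i$ that is not first, and suppose $\sigma_a(z)\le t_{ab}(\ell)$. By Lemmas 3 and 5(ii), there is a wire $y$, at the predecessor of $i$ or at $\ell$, such that
$$\sigma_a(y)<\sigma_a(z),\qquad\tau_b(y)<\tau_b(z). \tag{3}$$
It cannot be at $\ell$, by the definition of $t_{ab}(\ell)$. So it is at the predecessor of $i$.

Apply this to wires that attain $t_{ab}$, working backwards from $\ell$. It follows that $t_{ab}$ is finite and strictly increasing along $\pi_{ab}$.

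**Step 2: Choosing a wire at every gate.** In each block of $\pi_{ab}$, start with a wire that attains $t_{ab}$ at the block's final gate. Use (3) repeatedly to move back to the block's first gate. This selects a live wire $y_{ab}(i)$ at every gate $i$.

For the block $\alpha_{ab}=r$, let $J_{ab}(r)$ be the closed interval between the values of $t_{ab}$ at its first and final gates. We have the following properties.

- **(P1)** Within each block, $\tau_b(y_{ab}(i))$ strictly increases along $\pi_{ab}$.
- **(P2)** The intervals $J_{ab}(0),\dots,J_{ab}(p-1)$ are disjoint and in increasing order.
- **(P3)** Both $t_{ab}(i)$ and $\sigma_a(y_{ab}(i))$ lie in $J_{ab}(\alpha_{ab}(i))$.

Property (P1) follows from (3), and (P2) follows from Step 1. For (P3), note that $\sigma_a(y_{ab}(i))$ is at least $t_{ab}(i)$ by definition. By (3), it is at most the value of $t_{ab}$ at the block's final gate.

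**Step 3: Finding a gate without coincidences.** Call a gate $i$ *bad* if one of the following holds.

- **(B1)** For some distinct colors $a,b,b'$, the intervals $J_{ab}(\alpha_{ab}(i))$ and $J_{ab'}(\alpha_{ab'}(i))$ intersect.
- **(B2)** For some distinct colors $a,a',b$, we have $y_{ab}(i)=y_{a'b}(i)$.

Fix $a,b,b'$. By (P2), the points $(r,r')$ for which $J_{ab}(r)$ meets $J_{ab'}(r')$ form a chain in the product order. There are thus at most $2p-1$ of them. Each corresponds to one cell, so fewer than $2p^3$ gates satisfy (B1) for these colors.

Fix $a,a',b$, and consider the gates of one cell at which $y_{ab}=y_{a'b}$. By (P1), both $\pi_{ab}$ and $\pi_{a'b}$ order these gates by the value of $\tau_b$ on the shared wire. Lemma 4 shows that there are at most $2p-1$ of them. Summing over the $p^2$ cells, fewer than $2p^3$ gates satisfy (B2) for these colors.

Up to symmetry, each condition has fewer than $q^3/2$ choices of colors. So fewer than $2q^3p^3\le p^4$ gates are bad. Fix a gate $i$ that is not bad.

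**Step 4: Counting its wires.** For a wire $z$ of gate $i$, let $n(z)$ be the number of ordered pairs $(a,b)$ with $y_{ab}(i)=z$. Since (B2) fails, these pairs have distinct second entries. Hence
$$n(z)\le\big|\{b\in[q]:\tau_b(z)<\infty\}\big|. \tag{4}$$

Fix $a$. Since (B1) fails, the intervals $J_{ab}(\alpha_{ab}(i))$ for $b\neq a$ are disjoint. List the colors other than $a$ as $b_1,\dots,b_{q-1}$, in increasing order of these intervals.

Let $z=y_{ab_j}(i)$. For $l>j$, property (P3) gives $\sigma_a(z)<t_{ab_l}(i)$. By the definition of $t_{ab_l}(i)$, this forces $\tau_{b_l}(z)=\infty$. Only $b_1,\dots,b_j$ and $a$ can therefore contribute to (4), and $n(z)\le j+1$.

The number of distinct selected wires at gate $i$ is thus
$$\sum_{a}\sum_{b\ne a}\frac1{n(y_{ab}(i))}\ \ge\ q\sum_{j=1}^{q-1}\frac1{j+1}=q(H_q-1).\qquad∎$$

Combining Corollary 1 with Theorems 2 and 3 gives our answer to Problem 1.

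**Corollary 2.** For every $q\ge3$ and $\lambda>1$,
$$W_{\rm ac}(q)=\binom q2,\qquad q(H_q-1)\le W(q)\le q\,2^{O(\sqrt{\log q})}.$$
In particular, $W(q)=q^{1+o(1)}$. Also, $W(3)=3$, $W(4)=5$ and $W_{\rm ac}(4)=6$.

The small values follow because $q(H_q-1)$ equals $5/2$ for $q=3$ and $13/3$ for $q=4$.

**Remark 3 (Locally bounded attacks).** Every node of $\mathcal G_q$ has at most one untrusted in-neighbor. Theorems 2 and 3 therefore also hold in the $f$-local mono-chromatic model, for every $f\ge1$.

**Remark 4 (Removing trust).** In the mono-chromatic model, one extra color can replace all trusted nodes. Make those nodes untrusted and give them a new color $0$. Replace $h$ by three hubs of colors $0,1,2$, each with the in-links of $h$. For each $a\in[q]$, add a directed path that carries exactly the colors $[q]\setminus\{a\}$. Make its first node a source, and link its last node to all three hubs. Let each hub have a link to every other non-source node.

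The new path for $a$ reaches the hubs while avoiding the colors $\{0,a\}$. The old routes serve the pairs within $[q]$. Some hub avoids any given pair of colors, so the network is pair-connected. On the other hand, every pair within $[q]$ blocks all the new paths. Hence any trace that reaches a gate or a hub starts at $s$, and Lemma 5 holds with $h$ read as any hub. The proofs of Theorems 2 and 3 then apply to the estimate of the hub of color $0$.

### E. On the Width Required against Locally Bounded Adversaries

The bound in Corollary 1 does not depend on $N$. We now show that there is no such bound for all networks that are solvable in the $f$-local model.

**Theorem 4.** Fix $\lambda>1$. For each $n\ge1$, there is a network with $N=O(n)$ nodes, all of one color and some trusted, such that the following hold in the 1-local model.

(i) The network has a resilient acyclic monotone observer of width at most $4^N$.

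(ii) Every resilient monotone observer on it has width at least $2^{n/4-1}$.

*Proof.* The network computes the inner product $\xi\cdot\eta$ modulo 2 of two vectors $\xi,\eta\in\{0,1\}^n$, which are encoded by two adversarial sets.

Take a trusted hub $h$, a trusted node $s=s_{0,0}$ that is the only source, and trusted nodes $s_{j,\epsilon}$ for $j\in[n]$ and $\epsilon\in\{0,1\}$. For every existing node $s_{j-1,\epsilon}$ with $j\in[n]$, and all $\mu,\nu\in\{0,1\}$, add a path from $s_{j-1,\epsilon}$ to $s_{j,\epsilon\oplus\mu\nu}$ through three new nodes. The first is an untrusted *test* labeled "$\xi_j=\mu$". The second is an untrusted test labeled "$\eta_j=\nu$". The third is trusted.

Join each of $s_{n,0}$ and $s_{n,1}$ to $h$ by a path through $L$ new trusted nodes. Add two untrusted *guards* $r_1,r_2$, each with a link from $s$ and a link to $h$. Declare the following pairs of nodes to be *in conflict*:

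- the two guards;
- two tests that give different values to the same variable;
- $r_1$ and any $\eta$-test;
- $r_2$ and any $\xi$-test.

For each conflicting pair, add a trusted node with links from both members and with no out-links. Finally, give $h$ a link to every node other than $s$ and itself.

Each variable has at most eight tests, so $N=O(n+L)=O(n)$. A node has two untrusted in-neighbors only if they are in conflict. Hence a set of untrusted nodes is 1-local exactly when it contains no conflicting pair.

*Proof of (i).* Take two 1-local sets of untrusted nodes. If some guard lies in neither, it gives a path from $s$ to $h$ that avoids both. Otherwise, one set contains $r_1$ and no $\eta$-test, and the other contains $r_2$ and no $\xi$-test. Each variable then has a value none of whose tests lies in either set. Following these values gives a path from $s$ to $h$ that avoids both sets.

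Since $h$ is linked to every other non-source node, the network is pair-connected with respect to the list of all 1-local sets of untrusted nodes. There are at most $2^N$ such sets. Theorem 1, with one matching for each pair, gives (i).

*Proof of (ii).* Let $\mathcal A_\xi$ consist of $r_1$ and all $\xi$-tests that are false at $\xi$. Let $\mathcal B_\eta$ consist of $r_2$ and all $\eta$-tests that are false at $\eta$. Both sets are 1-local.

A walk from $s$ that avoids both sets can first reach $h$ only through $s_{n,\xi\cdot\eta}$ and the path that leaves it. The walk can reach the other node $s_{n,1-\xi\cdot\eta}$ only after visiting $h$.

Fix a resilient observer of width $w$. Call a register a *wire of side $\epsilon$* if it is carried by the out-link of $s_{n,\epsilon}$. There are $K\le2w$ wires in total. Applying Lemma 3 to the estimate of $h$ shows that some wire is live for $(\mathcal A_\xi,\mathcal B_\eta)$. Applying it to a live wire of the wrong side gives a live wire of side $\xi\cdot\eta$ with smaller $\sigma_{\mathcal A_\xi}$.

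For each $\xi$, rank the wires by increasing $\sigma_{\mathcal A_\xi}$, breaking ties arbitrarily. Define
$$P_{r,z}=\{\xi:z\text{ has rank }r\text{ for }\xi\},\qquad Q_z=\{\eta:\tau_{\mathcal B_\eta}(z)<\infty\}.$$
List the $K^2$ rectangles $P_{r,z}\times Q_z$ in increasing order of $r$. By the previous paragraph, every $(\xi,\eta)$ lies in some rectangle. Moreover, the first rectangle that contains it belongs to a wire of side $\xi\cdot\eta$.

If the inner product is constant on a nonempty rectangle $P\times Q$, then a translate of $P$ is orthogonal to $Q$ over $\mathbb F_2$. Hence $|P||Q|\le2^n$.

Now start with $X=Y=\{0,1\}^n$ and scan the list, keeping $X\times Y$ disjoint from all rectangles already scanned. At a rectangle $P\times Q$, the inner product is constant on $(P\cap X)\times(Q\cap Y)$. So one of these two factors has at most $2^{n/2}$ elements. Delete that factor from $X$ or from $Y$, respectively.

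At the end of the scan, $X$ or $Y$ is empty. Thus $K^2\,2^{n/2}\ge2^n$, which gives $w\ge2^{n/4-1}$. ∎

## V. Conclusion

We studied how far the guarantees of [1] can be extended within the class of time-invariant monotone observers. Against a mono-chromatic adversary, they extend to every solvable network. For $\lambda>1$ and $q\ge3$ colors, the worst-case cost is exactly $\binom q2$ numbers per link if the acyclic structure of a MEDAG is kept, and $q^{1+o(1)}$ if it is dropped. Against a 1-local adversary, the cost can be exponential in the size of the network.

We have determined the exponent of $W(q)$, but not its exact order: a factor $2^{O(\sqrt{\log q})}$ separates our bounds. By Theorem 1, any smaller layered partition would immediately give a narrower observer. Our lower bounds also leave open the marginally stable case $\lambda=1$.

## References

[1] A. Mitra, F. Ghawash, S. Sundaram, and W. Abbas, "On the impacts of redundancy, diversity, and trust in resilient distributed state estimation," arXiv:2001.07056, 2020.

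[2] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, vol. 108, 2019.

[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[4] M. V. N. A. Kumar, P. R. Goundan, K. Srinathan, and C. Pandu Rangan, "On perfectly secure communication over arbitrary networks," in *Proc. PODC*, 2002.

[5] Y. Desmedt, Y. Wang, and M. Burmester, "A complete characterization of tolerable adversary structures for secure point-to-point transmissions without feedback," in *Proc. ISAAC*, 2005.

[6] A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, "Reliable broadcast with respect to topology knowledge," *Distributed Computing*, vol. 30, 2017.

[7] L. Su and N. H. Vaidya, "Reaching approximate Byzantine consensus with multi-hop communication," *Information and Computation*, vol. 255, 2017.

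[8] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, 1946.

[9] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. J. Bolyai*, vol. 18, 1978.

[10] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," arXiv:1111.0253, 2011.

[11] S. Behnezhad and A. Ghafari, "Fully dynamic matching and ordered Ruzsa–Szemerédi graphs," in *Proc. FOCS*, 2024.

[12] K. Pratt, "A note on ordered Ruzsa–Szemerédi graphs," arXiv:2502.02455, 2025.

[13] R. L. Rivest, "The necessity of feedback in minimal monotone combinational circuits," *IEEE Trans. Computers*, vol. C-26, 1977.

[14] M. Karchmer and A. Wigderson, "Monotone circuits for connectivity require super-logarithmic depth," *SIAM J. Discrete Math.*, vol. 3, 1990.

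[15] R. Impagliazzo and R. Williams, "Communication complexity with synchronized clocks," in *Proc. IEEE Conf. Computational Complexity*, 2010.
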